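# Minimax Layerwise Recovery of a Sparse Matrix Factorization without Error Accumulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-sparse factor regression decomposes a large coefficient matrix into sparse unit-rank layers. The error bound of Chen, Dong, Xu and Zheng for sequential deflation grows exponentially with the layer index. It also multiplies the two sparsity levels of a layer by each other and by an inverse spectral gap. We remove all three losses with a procedure that never deflates the response. It locates the layers by scanning a shifted eigenvalue equation and refines them in parallel, using only convex programs. Under a signal strength condition, the squared error of each layer is a sum of three terms: one for each sparsity level and a parametric term for the gaps. The constants do not depend on the rank or on the layer index, and the design needs only a restricted eigenvalue condition at the sparsity of one singular vector. We prove a matching minimax lower bound and show that the gap requirement cannot be weakened in order.

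## 1 Introduction

A sparse singular value decomposition (SVD) describes the association between many responses and many predictors through a few layers, each involving few variables. In genetics, for example, a layer is read as a pathway from a group of markers to a group of genes. Since the layers are interpreted separately, we want to know how accurately each one can be estimated.

A common strategy is deflation, which subtracts the estimates of other layers from the response and fits a penalized unit-rank model (Chen et al., 2012; Mishra et al., 2017). Its high-dimensional theory is due to Chen, Dong, Xu and Zheng (2020), henceforth CDXZ. With $n$ observations, $p$ predictors and $q$ responses, their Theorem 2.1 bounds the error of the $k$th layer of *sequential pursuit* by

$$
\|\widehat C_k-C_k^*\|_F=O\Big(\gamma_k\theta_k\sqrt{s_k\log(pq)/n}\Big),\qquad \gamma_k=\prod_{\ell<k}(1+c\,\theta_\ell). \tag{1}
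$$

Here $\theta_k\ge1$ is the inverse relative gap below the $k$th singular value $d_k$, and $s_k$ is the *product* of the sparsity levels of the two singular vectors. Their *parallel pursuit* (Theorem 2.2) avoids $\gamma_k$. It keeps the product sparsity, has a spectral factor containing $d_1/d_k$, and needs design conditions at the sparsity of the whole matrix.

Additive sparsity rates are known for the whole matrix (Ma et al., 2020; Yu et al., 2020) and for all factors jointly (Uematsu et al., 2019). They involve the supports of all layers, and extracting one layer by a perturbation inequality multiplies them by an inverse gap. Zheng et al. (2022) obtain a uniform layerwise rate that does not exploit sparse right singular vectors. Without sparsity, error propagation in deflation is studied by Liao et al. (2024) and Vandchali et al. (2025), and its correction by parallel updates by Su et al. (2026). With sparsity, Kumar et al. (2026) show that even an accurate deflation step can leave a dense leading eigenvector. To our knowledge, the minimax rate for one layer of the regression model has not been determined.

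In this paper we construct an estimator, the *shifted pursuit*, that attains this rate. Suppose that the left and right singular vectors have at most $s_u$ and $s_v$ nonzero entries, and that the noise covariance has bounded eigenvalues. Under a restricted eigenvalue condition and a signal strength condition, every layer satisfies

$$
\|\widehat C_k-C_k^*\|_F^2=O_{\mathbb P}\Big(\frac1n\Big\{s_u\log\frac{ep}{s_u}+s_v\log\frac{eq}{s_v}+\sum_{j\ne k}\frac{d_jd_k}{(d_j-d_k)^2}\Big\}\Big). \tag{2}
$$

The rank may grow, and the layers may have different supports. A version of the result for the leading layers applies, up to constants, whenever (1) improves on the zero estimator. A change of estimator is necessary, because sequential pursuit does incur the product sparsity.

Several ingredients are borrowed. Semidefinite relaxation of sparse eigenvectors is due to d'Aspremont et al. (2007), and Gao et al. (2017) follow such a relaxation by a refinement. Constraining the residual of an eigenvalue equation adapts the Dantzig selector (Candès and Tao, 2007), as in Safo et al. (2018). Our unsquared loss follows Belloni et al. (2011). Parametric gap terms like the one in (2) are familiar in principal component analysis with a fixed number of components (Anderson, 1963; Ma, 2013). The new elements are a lifted residual constraint that isolates a layer without estimates of the others, and a weighted refinement that separates the gaps from the sparsity uniformly in the rank.

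Section 2 presents the model, the procedure and the results. Section 3 discusses their limits. All proofs are in the Supplementary Materials.

## 2 A Statistical Framework for Layerwise Recovery

For a matrix, $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ denote the Frobenius, operator, entrywise $\ell_1$ and entrywise maximum norms. The symbol $\preceq$ is the positive semidefinite order, and $\mathbf 1_j$ is the $j$th standard basis vector. The vector $u_J$ agrees with $u$ on $J$ and vanishes elsewhere.

### 2.1 Co-sparse Factor Regression

We observe $Y=XC^*+E\in\mathbb R^{n\times q}$. The design $X\in\mathbb R^{n\times p}$ is fixed and its columns have norm $\sqrt n$. With $P=X^\top X/n$, the $P$-orthogonal SVD of $C^*$ is

$$
C^*=\sum_{k=1}^rC_k^*,\qquad C_k^*=d_ku_kv_k^\top,\qquad u_j^\top Pu_k=v_j^\top v_k=1\{j=k\},
$$

where $d_1\ge\dots\ge d_r>d_{r+1}=0$. Put $\delta_k=d_k-d_{k+1}$, $\theta_k=d_k/\delta_k$ and $s_k=\|u_k\|_0\|v_k\|_0$.

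We treat the two singular vectors of a layer as one vector in $\mathbb R^{p+q}$. Let

$$
z_k=\frac1{\sqrt2}\binom{u_k}{v_k},\qquad G=\begin{pmatrix}P&0\\0&I_q\end{pmatrix},\qquad S=\frac1n\begin{pmatrix}0&X^\top Y\\Y^\top X&0\end{pmatrix}.
$$

Write $S^*=\mathbb ES$, $\Xi=S-S^*$, $\langle z,z'\rangle_G=z^\top Gz'$ and $\|z\|_G^2=z^\top Gz$. The matrix $G$ may be singular. Then

$$
S^*z_k=d_kGz_k,\qquad \langle z_j,z_k\rangle_G=1\{j=k\}. \tag{3}
$$

### 2.2 Divide-and-Conquer through Spectral Shifts

By (3), $z_k$ is a sparse approximate null vector of $H_t=S-tG$ when $t$ is near $d_k$. We therefore divide the problem according to the shift $t$.

The inputs are the number $K\le r$ of layers wanted, a floor $b\ge0$ below which layers are ignored, integers $s_u\le p$ and $s_v\le q$, a design constant $\rho$, and a tolerance $\epsilon$. To estimate all layers, take $K=r$ and $b=0$. Define

$$
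D=\operatorname{diag}\big(\sqrt{\rho/s_u}\,I_p,\ s_v^{-1/2}I_q\big),\qquad N(z)=\|Dz\|_1,\qquad [z]=\big(\|z\|_G^2+N(z)^2\big)^{1/2}.
$$

The norm dual to $[\cdot]$ is given by

$$
[y]_*^2=\min\{\|y_1\|_2^2+\|y_2\|_\infty^2:\ y=G^{1/2}y_1+Dy_2\}. \tag{4}
$$

**(I) Scan.** Let $\tilde d_j$ be the $j$th singular value of $Y/\sqrt n$. Form the grid of points $\tilde d_j+\ell\epsilon$ with $j\le K$ and integer $|\ell|\le\lceil\sqrt{nq}\rceil$. A grid point $t$ is *accepted* if there are symmetric matrices $\Pi,\Lambda$ such that

$$
\begin{gathered}
\Pi\succeq0,\quad \operatorname{tr}(G\Pi)=1,\quad \|D\Pi D\|_1\le2,\quad \operatorname{tr}(H_t\Pi)\ge-4\epsilon,\\
\|\Lambda\|_{\max}\le1,\quad H_t\Pi H_t\preceq9\epsilon^2(G+D\Lambda D).
\end{gathered} \tag{5}
$$

Let $t_1$ be the largest accepted point, and let $t_k$ be the largest accepted point strictly below $t_{k-1}-20\epsilon$. Take a solution $\Pi$ of (5) at $t_k$. Let $z_k^{(0)}$ be a leading eigenvector of $\Pi G$, scaled so that $\|z_k^{(0)}\|_G=1$.

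**(II) Parallel refinement.** From now on, sums over $j\ne k$ range over $j\le K$. Put

$$
\hat g_k=t_k-b,\qquad \hat\omega_{jk}=\frac{\hat g_j\hat g_k}{(t_j-t_k)^2},\qquad T=1+\Big\lceil\tfrac12\log_2\max_k\Big(1+\sum_{j\ne k}\hat\omega_{jk}\Big)\Big\rceil .
$$

For $i=0,\dots,T-1$ and each $k\le K$, let $z_k^{(i+1)}$ solve

$$
\begin{gathered}
\min_z\ \Big\{\sum_{j\ne k}\hat\omega_{jk}\big(z_j^{(i)\top}H_{t_k}z\big)^2\Big\}^{1/2}+\frac{\hat g_k}{100}N(z)\\
\text{s.t.}\quad \langle z,z_k^{(0)}\rangle_G=1,\quad [z]\le2,\quad [H_{t_k}z]_*\le14\epsilon .
\end{gathered} \tag{6}
$$

**(III) Output.** Write $z_k^{(T)}/\|z_k^{(T)}\|_G=(\bar u,\bar v)$ and set $\widehat C_k=2t_k\bar u\bar v^\top$.

Ties are broken measurably, and the output is zero if a step is undefined. The procedure uses $O(K\sqrt{nq})$ semidefinite programs and $KT$ second-order cone programs, all of polynomial size. We treat them as solved exactly.

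The last constraint in (5) relaxes $[H_tz]_*\le3\epsilon$. Because the other layers are also sparse, it forces $\Pi$ to be nearly orthogonal to them, although they are unknown. The loss in (6) then reduces the residual along the neighboring layers, which are the directions where small gaps amplify it. An error in $z_j^{(i)}$ enters only after multiplication by a residual of size $O(\epsilon)$. This makes the errors contract across rounds.

### 2.3 Statistical Properties of the Shifted Pursuit

#### 2.3.1 Technical Conditions

**Condition 2.1.** The rows of $E$ are independent $N(0,\Sigma)$ vectors, with $\sigma_{\max}^2=\max_j\Sigma_{jj}>0$.

**Condition 2.2.** We have $d_1>\dots>d_K>b\ge d_{K+1}$. Moreover, $\|u_k\|_0\le s_u$ and $\|v_k\|_0\le s_v$ for $k\le K$.

**Condition 2.3.** The constant $\rho>0$ satisfies $u^\top Pu\ge\rho\|u_J\|_2^2$ whenever $|J|\le s_u$ and $\|u_{J^c}\|_1\le3\|u_J\|_1$.

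Condition 2.1 is the noise assumption of CDXZ. Condition 2.2 places no sparsity or gap requirement on the layers below the floor. Condition 2.3 is the restricted eigenvalue condition of Bickel et al. (2009), and it forces $\rho\le1$. It follows from Condition 2.3 of CDXZ, applied to matrices with one nonzero column. Their cone invertibility assumption, Condition 2.4, is not needed.

Let $\mathcal V=\{v:\|v\|_2\le1,\ \|v\|_1\le\sqrt{s_v}\}$ and $\sigma^2=\max_{v\in\mathcal V}v^\top\Sigma v$. Then $\sigma_{\max}^2\le\sigma^2\le\min(\|\Sigma\|_2,\ s_v\sigma_{\max}^2)$. For a confidence parameter $x\ge1$, set

$$
\epsilon=\frac8{\sqrt n}\Big\{\frac\sigma\rho\sqrt{s_u\log\frac{ep}{s_u}}+\sigma_{\max}\sqrt{s_v\log\frac{eq}{s_v}}+\sigma\sqrt x\Big\},\qquad
\epsilon_0=3\sigma_{\max}\sqrt{\frac{s_us_v\{\log(2pq)+x\}}{\rho n}} .
$$

The spectrum enters through

$$
g_k=d_k-b,\qquad \omega_{jk}=\frac{g_jg_k}{(d_j-d_k)^2},\qquad \Theta_k^2=1+\sum_{j\ne k}\omega_{jk},\qquad \bar\Theta=\max_{k\le K}\Theta_k .
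$$

#### 2.3.2 Main Results

Write $\widehat\Delta_k=\widehat C_k-C_k^*$.

**Theorem 2.1 (Convergence rates of the shifted pursuit).** *There are absolute constants $L_0,L_1$ with the following property. Suppose that Conditions 2.1–2.3 hold and*

$$
g_K\ge L_0(\bar\Theta\epsilon+\epsilon_0). \tag{7}
$$

*Then for each $k\le K$, with probability at least $1-4e^{-x}$,*

$$
\max\Big\{\frac{\|X\widehat\Delta_k\|_F}{\sqrt n},\ \rho\|\widehat\Delta_k\|_F,\ \sqrt{\frac\rho{s_us_v}}\,\|\widehat\Delta_k\|_1\Big\}\le L_1\frac{d_k}{g_k}\Big(\epsilon+\Theta_k\sigma\sqrt{\frac xn}\Big). \tag{8}
$$

*The bounds hold for all $k\le K$ simultaneously with probability at least $1-(K+3)e^{-x}$. If the nonconvex constraint $\operatorname{rank}(\Pi)=1$ is added to (5), then $\epsilon_0$ can be deleted from (7).*

For $K=r$ and $b=0$ we have $d_k/g_k=1$, which gives (2). The factor $\Theta_k$ does not hide a dependence on the rank. If $\theta_\ell\le\theta$ for $\ell<K$, then $|\log(d_j/d_k)|\ge|j-k|/\theta$. Also $d_jd_k/(d_j-d_k)^2=\{2\sinh(\frac12\log(d_j/d_k))\}^{-2}$. Hence

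$$
\Theta_k^2\le1+\sum_{j\ne k}\frac{\theta^2}{(j-k)^2}\le1+\frac{\pi^2}3\theta^2 .
$$

For bounded $\theta$, neither the error nor the required size of $d_r$ therefore depends on $k$, $r$ or $d_1/d_r$. The rate (2) stays the same even when $\theta^2$ is as large as the two sparsity terms, whereas (1) grows like $\theta^k$.

The next result compares the two bounds under the assumptions of CDXZ, with no restriction on $\|\Sigma\|_2$. Their first penalty level is $\lambda_1=2\sigma_{\max}\sqrt{2\alpha\log(pq)/n}$ with $\alpha>1$. Their rate for layer $K$ is $B_K=\gamma_K\theta_K\sqrt{s_K}\lambda_1$.

**Proposition 2.2 (Comparison with sequential pursuit).**

*(a) Assume the conditions of Theorem 2.1 of CDXZ, with restricted eigenvalue $\rho$, and let $pq\ge3$. Fix $K\le r$. Take $s_u=\max_{j\le K}\|u_j\|_0$, $s_v=\max_{j\le K}\|v_j\|_0$, $x=\alpha\log(pq)$ and $b\in[d_{K+1},\,d_{K+1}+\delta_K/2]$. There is a constant $L_\rho$, depending only on $\rho$, such that $B_K\le d_K/L_\rho$ implies (7), and the right side of (8) at $k=K$ is at most $L_\rho B_K$.*

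*(b) Let $P=I_p$ and $r=1$, and let the nonzero entries of $C^*$ have equal magnitude. On the event $\|X^\top E\|_{\max}/n\le\lambda_1/2$, which has probability at least $1-2(pq)^{1-\alpha}$, sequential pursuit has Frobenius error at least $\min(d_1/2,\ \lambda_1\sqrt{s_1}/6)$.*

The zero estimator has error at most $d_K/\sqrt\rho$. So part (a) says that Theorem 2.1 covers, up to constants, every case in which (1) is informative. Part (b) shows that no sharper analysis of sequential pursuit can give (2).

We next turn to optimality. Fix $d_1>\dots>d_r>0$. Let $\mathcal C$ be the class of matrices with these $P$-orthogonal singular values that satisfy Condition 2.2 with $K=r$ and $b=0$.

**Theorem 2.3 (Minimax lower bound).** *Let $\Sigma=\sigma^2I_q$, $s_u,s_v\ge2$, $\min(p,q)\ge\max(2r,8)$ and $d_r\ge\bar\Theta\epsilon$. Suppose that $P$ is block diagonal with first block $I_r$, and that $u^\top Pu\le\rho_u\|u\|_2^2$ for all $s_u$-sparse $u$. There is $c>0$, depending only on $\rho_u$, such that for every $k\le r$ and every $J\subset\{1,\dots,r\}\setminus\{k\}$ with $|J|<\min(s_u,s_v)$,*

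$$
\inf_{\widehat C_k}\sup_{C^*\in\mathcal C}\mathbb P\Big(\|\widehat\Delta_k\|_F^2\ge\frac{c\sigma^2}n\Big\{s_u\log\frac{ep}{s_u}+s_v\log\frac{eq}{s_v}+\sum_{j\in J}\frac{d_k^2}{(d_j-d_k)^2}\Big\}\Big)\ge\frac14 .
$$

These designs may have $p\gg n$. For fixed $\rho$, $\rho_u$ and $x$, the lower bound matches the Frobenius bound in (8), logarithms included, in two settings.

- It matches for every spectrum satisfying (7) if $r\le\min(s_u,s_v)$. Take all $j\ne k$ in $J$ and use $\omega_{jk}\le1+2d_k^2/(d_j-d_k)^2$.
- It matches for every rank if $\theta_1,\dots,\theta_{r-1}$ are of the same order. Take $J$ to be one neighbor of $k$.

Finally, the gap requirement in (7) is needed for an additive rate.

**Proposition 2.4 (Necessity of the gap condition).** *Let $r=2$, $\Sigma=\sigma^2I_q$, $s_u\ge2$ and $s=s_v-2\ge1$, and let the leading $2\times2$ block of $P$ be $I_2$. Put*

$$
\beta^2=\frac{\sigma^2s}n\log\Big(1+\frac{q-2}{16s^2}\Big).
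$$

*If $d_1\le2d_2$ and $\beta^2\le d_2\delta_1$, then*

$$
\inf_{\widehat C_1}\sup_{C^*\in\mathcal C}\mathbb P\big\{\|\widehat\Delta_1\|_F\ge\beta^2/(4\delta_1)\big\}\ge1/4 .
$$

For example, take $p=s_u=2$, $\rho=1$ and $s_v\asymp q^{1/3}\to\infty$, with $x$ fixed, so that $\beta\asymp\epsilon$. Let $d_2=M\beta$ and $\delta_1=\beta/M$, where $M\to\infty$ slowly. Then $d_2/(\bar\Theta\epsilon)\asymp1/M$, and the right side of (8) is of order $\beta$. Yet every estimator has worst-case error at least $M\beta/4$ with probability at least $1/4$. So the constant multiplying $\bar\Theta\epsilon$ in (7) cannot tend to zero, even for the nonconvex version.

## 3 Discussion

Exponential accumulation, product sparsity and a multiplicative gap factor are all avoidable in co-sparse factor regression. Three limitations remain. The shifted pursuit takes the sparsity bounds, the noise levels, $\rho$ and a valid floor as inputs, and adaptation to them is not addressed here. Its programs are convex but much heavier than stagewise learning. We also have no upper bound matching Proposition 2.4 below the gap threshold. The term $\epsilon_0$ is consistent with the planted clique barrier for submatrix detection (Ma and Wu, 2015), but we prove no hardness result.

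---

# Supplementary Materials

Write $A=X/\sqrt n$ and $\tau=\sigma/\sqrt n$. The letter $L$ denotes absolute constants that may change from line to line and do not depend on $L_0$. We take $L_0$ sufficiently large.

## A Proof for the shifted pursuit

The proof of Theorem 2.1 rests on four lemmas.

### A.1 Lemma A.1 and its proof

**Lemma A.1.** *Under Conditions 2.2 and 2.3, the following hold.*

*(a) For $z=(u,v)$, we have $\rho\|u\|_2\le[z]$.*

*(b) For $k\le K$, we have $N(z_k)\le\sqrt2$ and $[z_k]\le\sqrt3$. For all $c\in\mathbb R$ and $f\in\mathbb R^{p+q}$,*

$$
N(cz_k+f)-N(cz_k)\ge\tfrac12N(f)-3\|f\|_G .
$$

*(c) $S^*\preceq bG+\sum_{j\le K}g_jGz_jz_j^\top G$.*

*(d) If $\|\Lambda\|_{\max}\le1$, then $z^\top(G+D\Lambda D)z\le[z]^2$. For every $y$ there is a symmetric $\Lambda$ with $\|\Lambda\|_{\max}\le1$ and $yy^\top\preceq[y]_*^2(G+D\Lambda D)$.*

*Proof.* (a) We use Maurey's sampling argument, as in Oliveira (2016). For $u\ne0$, let $\tilde u$ be the average of $s_u$ independent vectors, each equal to $\|u\|_1\operatorname{sgn}(u_i)\mathbf 1_i$ with probability $|u_i|/\|u\|_1$. Here $u_i$ denotes a coordinate of $u$. The vector $\tilde u$ is $s_u$-sparse and has mean $u$. Since $A$ has unit columns,

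$$
\rho\|u\|_2^2\le\rho\,\mathbb E\|\tilde u\|_2^2\le\mathbb E\|A\tilde u\|_2^2\le\|Au\|_2^2+\|u\|_1^2/s_u .
$$

Multiply by $\rho\le1$.

(b) For $|J|\le s_u$ and any $u$,

$$
\|u_J\|_1\le\sqrt{s_u/\rho}\,\|Au\|_2+\tfrac13\|u_{J^c}\|_1 .
$$

Indeed, the first term suffices on the cone of Condition 2.3 and the second suffices off it. Now let $J$ be the support of $z_k$. Applying Cauchy–Schwarz to the second block gives

$$
N(f_J)\le\sqrt2\|f\|_G+\tfrac13N(f_{J^c}).
$$

The choice $f=z_k$ proves the first two claims. The difference in the last claim is at least

$$
N(f_{J^c})-N(f_J)=\tfrac12N(f)-\tfrac32\{N(f_J)-\tfrac13N(f_{J^c})\}\ge\tfrac12N(f)-3\|f\|_G .
$$

(c) For $z=(u,v)$,

$$
z^\top S^*z=2\sum_{j\le r}d_j(u^\top Pu_j)(v^\top v_j)\le\sum_{j\le r}d_j\langle z,z_j\rangle_G^2 .
$$

Now use $d_j=b+g_j$ for $j\le K$, $d_j\le b$ for $j>K$, and Bessel's inequality.

(d) The first claim is Hölder's inequality. For the second, take minimizers $y_1,y_2$ in (4) and write $y_2=\|y_2\|_\infty\bar y$ with $\|\bar y\|_\infty\le1$. Cauchy–Schwarz gives $(z^\top y)^2\le[y]_*^2\{\|z\|_G^2+(z^\top D\bar y)^2\}$ for all $z$. Take $\Lambda=\bar y\bar y^\top$. ∎

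### A.2 Lemma A.2 and its proof

**Lemma A.2.** *Under Conditions 2.1–2.3, there is an event $\mathcal E$ of probability at least $1-3e^{-x}$ on which*

$$
|z^\top\Xi z'|\le\epsilon[z][z']\ \text{ for all }z,z',\qquad 2\|D^{-1}\Xi D^{-1}\|_{\max}\le\epsilon_0,\qquad \|E\|_2/\sqrt n\le\sqrt{nq}\,\epsilon. \tag{9}
$$

*Proof.* Let $y\in\mathbb R^m$ be centered Gaussian with variances at most one and arbitrary correlations. Let $\|y\|_{(s)}$ be the Euclidean norm of its $s$ largest entries in magnitude. Jensen's inequality gives

$$
\exp\{\mathbb E\|y\|_{(s)}^2/(4s)\}\le s^{-1}\sum_i\mathbb Ee^{y_i^2/4}\le em/s .
$$

Thus $\mathbb E\|y\|_{(s)}\le2\sqrt{s\log(em/s)}$. Splitting at those $s$ entries also gives $a^\top y\le\|y\|_{(s)}(\|a\|_2+\|a\|_1/\sqrt s)$ for every $a$.

Let $\mathcal U=\{u:[(u,0)]\le1\}$. On $\mathcal U$, both $\|u\|_2$ and $\|u\|_1/\sqrt{s_u}$ are at most $1/\rho$, by Lemma A.1(a) and the definition of $N$. The Gaussian widths therefore satisfy

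$$
w(A\mathcal U)\le4\rho^{-1}\sqrt{s_u\log(ep/s_u)},\qquad w(\Sigma^{1/2}\mathcal V)\le4\sigma_{\max}\sqrt{s_v\log(eq/s_v)} .
$$

The Euclidean radii of these two sets are at most $1$ and $\sigma$.

Write $E=\Gamma\Sigma^{1/2}$, where $\Gamma$ is standard Gaussian. Chevet's inequality (Gordon, 1985) states that, for bounded sets $T_1,T_2$,

$$
\mathbb E\sup_{a\in T_1,\,a'\in T_2}a^\top\Gamma a'\le w(T_1)\operatorname{rad}(T_2)+w(T_2)\operatorname{rad}(T_1).
$$

For our two sets the supremum is $\sigma$-Lipschitz in $\Gamma$. By Gaussian concentration, $\sup_{\mathcal U\times\mathcal V}|u^\top X^\top Ev|/n\le\epsilon/2$ with probability at least $1-e^{-x}$. The unit ball of $[\cdot]$ lies in $\mathcal U\times\mathcal V$, so the first bound follows.

A union bound gives $\|X^\top E\|_{\max}/n\le\sigma_{\max}\sqrt{2\{\log(2pq)+x\}/n}$ with probability at least $1-e^{-x}$. This implies the second bound. For the third, Gaussian concentration gives $\|E\|_F/\sqrt n\le\sqrt q\,\sigma_{\max}(1+\sqrt{2x/n})\le\sqrt{nq}\,\epsilon$ with the same probability. ∎

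### A.3 Lemma A.3 and its proof

For distinct $j,k\le K$ we have $\bar\Theta^2\ge g_K^2/(d_j-d_k)^2$. Hence (7) implies

$$
|d_j-d_k|\ge L_0\epsilon,\qquad g_k\ge L_0\bar\Theta\epsilon. \tag{10}
$$

**Lemma A.3.** *Under the assumptions of Theorem 2.1, the scan is well defined on $\mathcal E$, and for $k\le K$,*

$$
|t_k-d_k|\le10\epsilon,\qquad \langle z_k^{(0)},z_k\rangle_G^2\ge0.8,\qquad [z_k^{(0)}]\le2 .
$$

*Proof.* *Each layer produces an accepted point.* The $d_k$ are the singular values of $AC^*$. By Weyl's inequality and (9), some grid point has $|t-d_k|\le\epsilon$. By (3), $H_tz_k=\Xi z_k+(d_k-t)Gz_k$. Since $[Gz_k]_*\le1$, we get $[H_tz_k]_*\le3\epsilon$ and $z_k^\top H_tz_k\ge-4\epsilon$. By Lemma A.1(b,d), $\Pi=z_kz_k^\top$ satisfies (5) for some $\Lambda$.

*Each large accepted point comes from a layer.* Let $t\ge b+g_K/2$ be accepted with solution $\Pi$. Let $d_k$ be nearest to $t$ among $d_1,\dots,d_K$, so that $|d_j-t|\ge|d_j-d_k|/2$. The matrix $\tilde\Pi=G^{1/2}\Pi G^{1/2}$ is positive semidefinite with trace one. Hence $\pi_j=z_j^\top G\Pi Gz_j\in[0,1]$.

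Define the seminorm $\|y\|_\Pi=(y^\top\Pi y)^{1/2}$. Lemma A.1(d) and (5) give

$$
\|y\|_\Pi^2\le[y]_*^2\{\operatorname{tr}(G\Pi)+\|D\Pi D\|_1\}\le3[y]_*^2,\qquad \|H_tz\|_\Pi\le3\epsilon[z]. \tag{11}
$$

Apply this seminorm to $(d_j-t)Gz_j=H_tz_j-\Xi z_j$. For all $j\le K$ we obtain

$$
|d_j-t|\sqrt{\pi_j}\le3\sqrt3\,\epsilon+3\epsilon\le9\epsilon. \tag{12}
$$

By (5) and (9), $\operatorname{tr}(\Xi\Pi)\le\epsilon_0$. This is the only use of $\epsilon_0$. If $\Pi=zz^\top$, then $[z]^2\le3$, and $3\epsilon$ can replace $\epsilon_0$. Lemma A.1(c) now gives

$$
t-4\epsilon-\epsilon_0\le\operatorname{tr}(S^*\Pi)\le b+\sum_{j\le K}g_j\pi_j .
$$

Rearranging and using (12),

$$
(t-b)(1-\pi_k)\le4\epsilon+\epsilon_0+(d_k-t)\pi_k+\sum_{j\ne k}g_j\pi_j\le13\epsilon+\epsilon_0+324\,\epsilon^2\Theta_k^2/g_k .
$$

Since $t-b\ge g_K/2$, condition (7) yields $\pi_k\ge0.9$. Then (12) yields $|t-d_k|\le10\epsilon$.

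*Selection of $t_k$.* The accepted points in $[b+g_K/2,\infty)$ thus lie in the intervals $[d_k-10\epsilon,d_k+10\epsilon]$, and each interval contains one. By (10), these intervals lie in that half-line and are more than $20\epsilon$ apart. By induction, $t_k$ lies in the $k$th interval.

*The initial vector.* Take $t=t_k$ and write $z=z_k^{(0)}$, so that $\Pi Gz=\mu z$. Then $G^{1/2}z$ is a unit leading eigenvector of $\tilde\Pi$, and $\mu\ge\pi_k\ge0.9$. From $\pi_k\le\langle z,z_k\rangle_G^2+1-\mu$ we get $\langle z,z_k\rangle_G^2\ge0.8$. Finally, (11) gives, for every $y$,

$$
\mu|y^\top z|=|y^\top\Pi Gz|\le\|y\|_\Pi\|Gz\|_\Pi\le\sqrt{3\mu}\,[y]_* .
$$

Hence $[z]\le\sqrt{3/\mu}\le2$. ∎

### A.4 Lemma A.4 and its proof

We work on $\mathcal E$. Choose the sign of $z_k$ so that $\langle z_k^{(0)},z_k\rangle_G>0$, and put

$$
c_k=\langle z_k^{(0)},z_k\rangle_G^{-1}\in[1,\sqrt{1.25}\,],\qquad z_k^\circ=c_kz_k,\qquad \eta_k^{(i)}=[z_k^{(i)}-z_k^\circ],\qquad \xi_{jk}=|z_j^\top\Xi z_k| .
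$$

The choice of signs changes neither $C_k^*$ nor $\xi_{jk}$. For a sequence $a=(a_j)$, define $|a|_k=(\sum_{j\ne k}\omega_{jk}a_j^2)^{1/2}$.

**Lemma A.4.** *Under the assumptions of Theorem 2.1, the programs (6) have solutions on $\mathcal E$. For an absolute constant $L_2$,*

$$
g_k\eta_k^{(i+1)}\le L_2\big(\epsilon+|\xi_{\cdot k}|_k+\epsilon|\eta^{(i)}|_k\big).
$$

*Proof.* By (10) and Lemma A.3, the ratios $\hat g_k/g_k$, $\hat\omega_{jk}/\omega_{jk}$ and $(d_j-t_k)^2/(d_j-d_k)^2$ lie in $[1/2,2]$. Write $H=H_{t_k}$. The vector $z_k^\circ$ is feasible for (6), because

$$
[z_k^\circ]\le\sqrt{3.75}<2,\qquad [Hz_k^\circ]_*\le2\epsilon+10c_k\epsilon\le14\epsilon .
$$

The feasible set is compact, so a solution $z=z_k^{(i+1)}$ exists. Put $f=z-z_k^\circ$ and $\nu=|\xi_{\cdot k}|_k+\epsilon|\eta^{(i)}|_k$. Let $Q(\cdot)$ be the square-root term in (6).

*Optimality.* For $j\ne k$, (3) gives $|z_j^{\circ\top}Hz_k^\circ|=c_jc_k\xi_{jk}$. Hence $|z_j^{(i)\top}Hz_k^\circ|\le2\xi_{jk}+14\epsilon\eta_j^{(i)}$, and $Q(z_k^\circ)\le L\nu$. Comparing the objective at $z$ and $z_k^\circ$, and using Lemma A.1(b), gives

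$$
Q(z)+\frac{g_k}{400}N(f)\le L\nu+0.06\,g_k\|f\|_G. \tag{13}
$$

*Components along the other layers.* For $j\ne k$, put

$$
\zeta_j=(d_j-t_k)\langle z,z_j\rangle_G=z_j^\top Hz-z_j^\top\Xi z .
$$

Since $c_j\ge1$ and $z$ is feasible,

$$
|z_j^\top Hz|\le|z_j^{\circ\top}Hz|\le|z_j^{(i)\top}Hz|+14\epsilon\eta_j^{(i)},\qquad |z_j^\top\Xi z|\le2\xi_{jk}+2\epsilon[f].
$$

Therefore

$$
|\zeta|_k\le\sqrt2\,Q(z)+L\nu+2\Theta_k\epsilon[f]. \tag{14}
$$

*Curvature.* Let $h=f-\langle f,z_k\rangle_Gz_k$, so that $[h]\le3[f]$. The constraint $\langle f,z_k^{(0)}\rangle_G=0$ gives $|\langle f,z_k\rangle_G|\le c_k\|h\|_G$. Hence $\|f\|_G\le2\|h\|_G$.

The vector $z-h$ is a multiple of $z_k$, and $\langle h,z_k\rangle_G=0$. By (3), (9) and feasibility,

$$
h^\top(S^*-t_kG)h=h^\top Hz-h^\top\Xi z\ge-16\epsilon[h].
$$

Together with Lemma A.1(c), this gives

$$
\hat g_k\|h\|_G^2\le\sum_{j\ne k}g_j\langle z,z_j\rangle_G^2+16\epsilon[h].
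$$

Multiplying by $g_k$, we obtain $g_k^2\|f\|_G^2/8\le2|\zeta|_k^2+48g_k\epsilon[f]$. Thus

$$
g_k\|f\|_G\le4|\zeta|_k+20\sqrt{g_k\epsilon[f]}. \tag{15}
$$

*Conclusion.* Insert (14) and then (13) into (15). Since $4\sqrt2\times0.06<1/2$, the term $g_k\|f\|_G$ on the right can be absorbed. Using (13) again to bound $N(f)$, we find

$$
g_k[f]\le L\big(\nu+\Theta_k\epsilon[f]+\sqrt{g_k\epsilon[f]}\big).
$$

By (10), $L\Theta_k\epsilon\le g_k/4$. Also $L\sqrt{g_k\epsilon[f]}\le g_k[f]/4+L^2\epsilon$. The claim follows because $[f]=\eta_k^{(i+1)}$. ∎

### A.5 Proof of Theorem 2.1

Set $\eta_k^{(i)}=0$ off $\mathcal E$. Let $m=2x\ge2$, and put $\mu_i=\max_k\|\eta_k^{(i)}\|_{L^m}$. Then $\mu_0\le4$.

Each $\xi_{jk}$ is the absolute value of a centered Gaussian variable with variance at most $\tau^2$. So $\|\xi_{jk}\|_{L^m}\le\tau\sqrt m$. For any random sequence $a$, Minkowski's inequality in $L^{m/2}$ gives $\big\||a|_k\big\|_{L^m}\le\Theta_k\max_j\|a_j\|_{L^m}$. Lemma A.4 therefore yields

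$$
g_k\|\eta_k^{(i+1)}\|_{L^m}\le L_2\big(\epsilon+\Theta_k\tau\sqrt m+\Theta_k\epsilon\mu_i\big). \tag{16}
$$

Take $L_0\ge2L_2$. Then $\mu_{i+1}\le L_2(\epsilon+\bar\Theta\tau\sqrt m)/g_K+\mu_i/2$, and so

$$
\Theta_k\epsilon\mu_i\le\Theta_k\epsilon\Big\{\frac{2L_2(\epsilon+\bar\Theta\tau\sqrt m)}{g_K}+2^{2-i}\Big\}\le\epsilon+\Theta_k\tau\sqrt m+2^{2-i}\bar\Theta\epsilon .
$$

For the analysis, continue the iteration for all $i$. By (16), every deterministic $i\ge1$ with $2^i\ge\bar\Theta$ satisfies

$$
g_k\|\eta_k^{(i)}\|_{L^m}\le L(\epsilon+\Theta_k\tau\sqrt m).
$$

On $\mathcal E$ we have $\hat\omega_{jk}/\omega_{jk}\in[1/2,2]$, so $\log_2\bar\Theta+\frac12\le T\le\log_2\bar\Theta+\frac52$. Thus $T$ takes one of at most three such deterministic values, and the same moment bound holds for $\eta_k^{(T)}$ with $3L$ in place of $L$. By Markov's inequality, outside an event of probability at most $e^{-m}\le e^{-x}$,

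$$
g_k\eta_k^{(T)}\le L(\epsilon+\Theta_k\tau\sqrt x). \tag{17}
$$

It remains to pass to matrices. On $\mathcal E$, let $z=z_k^{(T)}$, $f=z-z_k^\circ$ and $\bar z=z/\|z\|_G$. The constraints give $\|z\|_G\ge1$ and $[\bar z]\le2$. Since $|\,\|z\|_G-c_k|\le\|f\|_G$, we also have $[\bar z-z_k]\le3\eta_k^{(T)}$.

Let $\|\cdot\|_\diamond$ be the norm on the left of (8). For $z=(u,v)$ and $z'=(u',v')$, the bilinear map $\Phi(z,z')=2uv'^\top$ satisfies $\|\Phi(z,z')\|_\diamond\le2[z][z']$, by Lemma A.1(a) and the definition of $[\cdot]$. Hence

$$
\|\widehat\Delta_k\|_\diamond=\|t_k\Phi(\bar z,\bar z)-d_k\Phi(z_k,z_k)\|_\diamond\le80\epsilon+24d_k\eta_k^{(T)} .
$$

With (17) and $d_k\ge g_k$, this proves (8). The event $\mathcal E$ is common to all layers, which gives both probability statements. The rank-one version follows from the replacement of $\epsilon_0$ by $3\epsilon$ noted in the proof of Lemma A.3. ∎

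## B Proof of Proposition 2.2

(a) In CDXZ, the constant in $\gamma_K$ is $c=24\phi_u/\rho$. Their Condition 2.4 requires

$$
\phi_u\ge|J|^{1/2}\|P\Delta\|_{\max}/\|\Delta_J\|_F\quad\text{whenever }|J|\le s\text{ and }\|\Delta_{J^c}\|_1\le3\|\Delta_J\|_1,
$$

where $s\ge\bar s=\max_{j\le K}s_j$. Take $|J|=\bar s$, and let $\Delta$ have a single nonzero entry, located in $J$. This shows $\phi_u\ge\sqrt{\bar s}$. Since $\rho\le1\le\theta_\ell$,

$$
\gamma_K\ge\bar s^{(K-1)/2}\prod_{\ell<K}(1+\theta_\ell).
$$

Next, $\omega_{jk}\le\theta_j^2$ for $j<k$, and $\omega_{jk}\le\theta_{j-1}^2$ for $j>k$. Hence $\bar\Theta^2\le1+\sum_{\ell<K}\theta_\ell^2$. Also $s_us_v\le\prod_{j\le K}s_j\le\bar s^{K-1}s_K$. Together these give

$$
\bar\Theta\sqrt{s_us_v}\le\gamma_K\sqrt{s_K}.
$$

Since $\sigma\le\sqrt{s_v}\,\sigma_{\max}$, each of $\epsilon$, $\epsilon_0$ and $\tau\sqrt x$ is at most $L\rho^{-1}\sqrt{s_us_v}\,\lambda_1$. Therefore both $\bar\Theta\epsilon+\epsilon_0$ and $\epsilon+\Theta_K\tau\sqrt x$ are at most $L\rho^{-1}B_K/\theta_K$. Both claims now follow from $g_K\ge d_K/(2\theta_K)$.

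(b) The probability bound is a Gaussian union bound. Sequential pursuit minimizes $\frac12\|C^*+X^\top E/n-C\|_F^2+\lambda_1\|C\|_1$ over matrices of rank at most one. Let $\widehat C$ be a minimizer, and suppose that $\Delta=\widehat C-C^*$ has $\|\Delta\|_F<d_1/2$. Differentiating along the ray through $\widehat C$ gives $\langle X^\top E/n-\Delta,\widehat C\rangle=\lambda_1\|\widehat C\|_1$. On the stated event,

$$
\tfrac32d_1\|\Delta\|_F\ge\|\widehat C\|_F\|\Delta\|_F\ge\frac{\lambda_1}2\|\widehat C\|_1\ge\frac{\lambda_1\langle\widehat C,C^*\rangle}{2\|C^*\|_{\max}}\ge\frac{\lambda_1\sqrt{s_1}\,d_1}4 .
$$

This gives $\|\Delta\|_F\ge\lambda_1\sqrt{s_1}/6$. ∎

## C Proof of the lower bounds

### C.1 Proof of Theorem 2.3

It suffices to prove the bound for each of the three terms separately. Let $C^0=\sum_jd_j\mathbf 1_j\mathbf 1_j^\top\in\mathcal C$.

*The sparsity terms.* Put $m=p-r$ and $s=\min(s_u-1,\lfloor m/4\rfloor)\ge1$. The assumptions give $s\log(m/s)\asymp s_u\log(ep/s_u)$. By Massart (2007, Lemma 4.10), there are $M\ge2$ vectors in $\{0,1\}^m$ with $s$ ones each, pairwise Hamming distances at least $s/2$, and $\log M\ge0.2\,s\log(m/s)$.

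Place these vectors on the last $m$ coordinates and multiply them by $a$, where $a^2=\tau^2\log(m/s)/(100\rho_ud_k^2)$. Each resulting vector $w$ has $w^\top Pw\le\rho_usa^2\le1$, since $d_k\ge\epsilon$. Replace the $k$th left singular vector of $C^0$ by

$$
(1-w^\top Pw)^{1/2}\mathbf 1_k+w .
$$

The block structure of $P$ keeps the matrix in $\mathcal C$. The $k$th layers of these matrices and of $C^0$ are pairwise at least $d_ka\sqrt{s/2}$ apart. Each Kullback–Leibler divergence from the law under $C^0$ is at most $d_k^2\rho_usa^2/\tau^2\le(\log M)/16$.

By Tsybakov (2009, Theorem 2.5), any estimator errs by half the separation, under one of these hypotheses, with probability at least

$$
\frac{\sqrt M}{1+\sqrt M}\Big(\frac78-\frac1{\sqrt{8\log M}}\Big)\ge\frac14 .
$$

This proves the first term. The same construction on the right, with $I_q$ in place of $P$, proves the second.

*The gap term.* We use Assouad's method. For $\varsigma\in\{-1,1\}^J$, define $w\in\mathbb R^r$ by $w_j=\varsigma_j\tau/(100|d_j-d_k|)$ on $J$ and $w_j=0$ elsewhere. As in (10), $|d_j-d_k|\ge\epsilon\ge\tau\sqrt{|J|}$. So $|w_j|\sqrt{|J|}\le0.01$ and $\|w\|_2\le0.01$. Put

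$$
h=\mathbf 1_k+w,\qquad \kappa=2/\|h\|_2^2\in[1.99,2],\qquad O=I_r-\kappa hh^\top .
$$

The matrix $O$ is orthogonal, and its columns have at most $|J|+1$ nonzero entries. Thus $C^\varsigma=O\operatorname{diag}(d_j)O$, padded with zeros, belongs to $\mathcal C$. With $F=\operatorname{diag}(d_j-d_k)$,

$$
C^\varsigma=\operatorname{diag}(d_j)-\kappa\{h(Fw)^\top+(Fw)h^\top\}+\kappa^2(w^\top Fw)hh^\top .
$$

Neither $\kappa$ nor $w^\top Fw$ depends on $\varsigma$. Flipping $\varsigma_j$ moves $Fw$ by $\tau/50$ and $h$ by $2|w_j|$. Moreover $|w_j|\,\|Fw\|_2\le\tau/100$, $\|h\|_2\le\sqrt2$ and $|w^\top Fw|\le\|Fw\|_2$. So a flip moves $C^\varsigma$ by at most

$$
\{4(2\sqrt2+2)+16\sqrt2\}\,\tau/100<0.42\,\tau
$$

in Frobenius norm. The total variation distance between the two laws is at most $0.42/\sqrt{2\pi}<0.2$.

The $(k,j)$ entry of the $k$th layer is $d_k\kappa(\kappa-1)w_j$, and $\kappa(\kappa-1)\ge1$. Let $\hat\varsigma_j$ be the sign of that entry of $\widehat C_k$. Then

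$$
\|\widehat\Delta_k\|_F^2\ge R:=d_k^2\sum_{j\in J}w_j^2\,1\{\hat\varsigma_j\ne\varsigma_j\}.
$$

Under the uniform prior on $\varsigma$, each sign is wrong with probability at least $0.4$. With $R_0=d_k^2\|w\|_2^2$, we have $R\le R_0$ and $\mathbb ER\ge0.4R_0$. Hence $\mathbb P(R\ge0.2R_0)\ge1/4$. ∎

### C.2 Proof of Proposition 2.4

Choose $\phi\in(0,\pi/4)$ with $\sin2\phi=\beta^2/(d_1^2-d_2^2)\le1/2$. Let $\Omega_\pm$ be the symmetric $2\times2$ matrices with eigenvalues $d_1^2,d_2^2$ and leading eigenvectors $(\cos\phi,\pm\sin\phi)$. Their off-diagonal entries are $\pm\beta^2/2$. They share their diagonal entries, which are at least $d_2^2\ge\beta^2$. Hence

$$
\Omega_\pm=B^2+\beta^2\iota_\pm\iota_\pm^\top,\qquad \iota_\pm=(1,\pm1)^\top/\sqrt2,
$$

for one diagonal matrix $B$.

Let $w\in\mathbb R^{q-2}$ equal $s^{-1/2}$ on a uniformly random set of size $s$ and zero elsewhere. Let $C^\pm$ have first two rows $(B,\ \beta\iota_\pm w^\top)$ and all other rows zero. Then $C^\pm\in\mathcal C$, with first left singular vectors $(\cos\phi,\pm\sin\phi,0,\dots,0)$. These vectors make an angle $2\phi$. So, whatever the values of $w$, the first layers under the two signs are at distance at least

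$$
d_1\sin2\phi\ge\beta^2/(2\delta_1).
$$

Let $\mathbb P_\pm$ be the two mixture laws, and let $\mathbb P_0$ be the law with rows $(B,0)$. We use the standard sparse mixture calculation (see Baraud, 2002). The overlap of two independent random supports is hypergeometric. Its moment generating function is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). Therefore

$$
1+\chi^2(\mathbb P_\pm,\mathbb P_0)=\mathbb E\exp\Big(\frac{\beta^2w^\top w'}{\tau^2}\Big)\le\Big\{1+\frac s{q-2}\big(e^{\beta^2/(s\tau^2)}-1\big)\Big\}^s\le e^{1/16}.
$$

The total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is thus at most $(e^{1/16}-1)^{1/2}<1/2$. Every test of the sign has average error probability at least $1/4$. An estimate with error below $\beta^2/(4\delta_1)$ identifies the sign, which proves the claim. ∎
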